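# Stable Completion and Decomposition in Phase Bounded Cones: Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For constant matrices with a chordal pattern, phase-bounded completion and decomposition are possible without enlarging the phase sector. We show that this fails for stable transfer matrices, and we quantify the failure. Suppose the data have phases in $(-\alpha,\alpha)$ at every frequency and a stable solution must have phases in $(-\beta,\beta)$, where $\beta<\pi/2$. On any connected chordal graph with $m\ge2$ maximal cliques, either problem is solvable for all such data only if $\sin^2\beta\ge\max\{2,m^{1-2\beta/\pi}\}\sin^2\alpha$. In particular, for $\alpha\ge\pi/4$ no such $\beta$ exists, even for tridiagonal $3\times3$ matrices. The bound is exact when $m=2$. The exponent $1-2\beta/\pi$ is optimal for every $\beta$, as star graphs show.

## 1. Introduction

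Let $\mathcal G$ be a graph on $n$ vertices with maximal cliques $\mathcal K_1,\dots,\mathcal K_m$, and fix a cone of matrices. In a *completion* problem, the principal submatrices $C[\mathcal K_k]$ are given and lie in the cone, and the other entries must be chosen so that $C$ lies in the cone. In a *decomposition* problem, $C$ lies in the cone and vanishes outside these submatrices. It must be written as a sum of members of the cone, each supported on one clique.

### 1.1. Constant matrices and matrix functions

For the positive semidefinite (PSD) cone, completion was solved for banded patterns by Dym and Gohberg [5] and for chordal patterns by Grone et al. [6]. Decomposition for chordal patterns is due to Agler et al. [1]. Wang et al. [16] treated banded matrices whose phases lie in a given interval. Zhang, Ringh and Qiu [17] extended this to all chordal patterns, again with no enlargement of the interval. Their proof converts each phase-bounded problem into two independent PSD problems.

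Matrix phases are used chiefly for frequency responses of linear systems [4, 12]. The theorem of [17] applies at each frequency separately, but its solutions need not form the response of a stable system. For a stable system, the Hermitian part of the response determines the skew part up to a constant, so the two PSD problems are coupled.

The closest work on matrix functions that we know is by Zheng and Fantuzzi [18]. They show that clique decomposition fails for PSD polynomial matrices on $\mathbb R^d$. They also show that it holds for positive definite ones on compact sets satisfying an Archimedean condition. Our obstruction is of a different kind, since it persists under strict inequalities on the compact unit circle.

### 1.2. Problem formulation for stable transfer matrices

Let $z$ be the unit delay, and let $\mathcal{RH}_\infty$ consist of the real rational functions with no pole in $|z|\le1$. A bilinear change of variable gives the continuous-time setting. For $0<\alpha\le\pi/2$, let $\mathbf A(\alpha)$ be the cone of square matrices $C$ over $\mathcal{RH}_\infty$ such that
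$$x^{\mathsf H}C(z)x\neq0\quad\text{and}\quad|\arg x^{\mathsf H}C(z)x|<\alpha\qquad(x\ne0,\ |z|=1).$$
Thus $C(z)$ is sectorial with phases in $(-\alpha,\alpha)$ at every frequency. For $\alpha\le\beta$ we ask two questions.

1. Does every partial matrix with pattern $\mathcal G$ and all $C[\mathcal K_k]\in\mathbf A(\alpha)$ have a completion in $\mathbf A(\beta)$? If so, $\mathcal G$ is *$(\alpha,\beta)$-completable*.
2. Is every $C\in\mathbf A(\alpha)$ with sparsity pattern $\mathcal G$ a sum $C_1+\dots+C_m$, with $C_k$ supported on $\mathcal K_k$ and $C_k[\mathcal K_k]\in\mathbf A(\beta)$? If so, $\mathcal G$ is *$(\alpha,\beta)$-decomposable*.

Data satisfying the respective hypothesis are called *admissible*.

A stable version of [17] would allow $\beta=\alpha$ on every chordal graph. This is true for $\alpha=\pi/2$. For $\alpha<\pi/2$, it is false on every connected chordal graph that is not complete. Theorem 4.2 bounds the loss from below on each such graph. Corollary 5.2 shows that the bound is exact for two cliques, and Theorem 5.4 shows that its exponent in $m$ is attained by stars.

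### 1.3. Outline

Section 2 fixes notation, and Section 3 develops basic properties of $\mathbf A(\alpha)$. Section 4 proves the lower bound, and Section 5 studies its sharpness. Section 6 concludes. One estimate for the Riesz projection is deferred to Appendix A.

## 2. Preliminaries

### 2.1. Nomenclature

The unit circle is $\mathbb T$, and $\mathbb T_+$ is its closed upper half. The Hardy spaces $H^2,H^\infty$ have complex coefficients. For a square matrix $C$, put
$$C_{\mathrm H}=\frac{C+C^{\mathsf H}}2,\qquad C_{\mathrm S}=\frac{C-C^{\mathsf H}}{2i},\qquad R_t(C)=((1+it)C)_{\mathrm H}=C_{\mathrm H}-tC_{\mathrm S}.$$
Coordinate vectors are written $e_v$, and $\mathbf 1$ is the all-ones vector. The Fourier vectors $\varphi_j=(e^{2\pi ijl/m})_{l=1}^m$, $1\le j\le m$, are orthogonal and satisfy $\sum_j\varphi_j\varphi_j^{\mathsf H}=mI$. Throughout, $0<\alpha\le\beta\le\pi/2$ and
$$\theta=\frac{2\beta}\pi,\qquad\tau=\cot\beta,\qquad\kappa=\frac{\sin^2\alpha}{\sin^2\beta},\qquad\Sigma=\{re^{i\psi}:r\ge0,\ |\psi|\le\beta\}.$$

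### 2.2. Chordal graphs

The maximal cliques of a connected chordal graph can be arranged in a *clique tree*, in which the cliques containing any given vertex form a subtree [2]. The *star* $\mathcal S_m$ has vertices $0,\dots,m$ and maximal cliques $\{0,j\}$, $1\le j\le m$.

**Lemma 2.1.** *Let $\mathcal G$ be connected and chordal with $m\ge2$. There are $\lambda_1,\dots,\lambda_m\in\mathbb R^n$, with $\lambda_k$ supported on $\mathcal K_k$ and $\mathbf 1^{\mathsf T}\lambda_k=0$, such that if $\sum_la_l\lambda_l$ vanishes outside $\mathcal K_k$, then $a_l=0$ for all $l\ne k$. These vectors are linearly independent.*

*Proof.* Each $\mathcal K_k$ has at least two vertices, so we can take $\lambda_k$ with zero sum and support exactly $\mathcal K_k$. Root a clique tree at $\mathcal K_k$. If $a_l\ne0$ for some $l\ne k$, choose such an $l$ farthest from the root. Some vertex $v\in\mathcal K_l$ is missing from the parent of $\mathcal K_l$, so it occurs only in $\mathcal K_l$ and its descendants. Then $v\notin\mathcal K_k$, and the sum has $v$-th coordinate $a_l\lambda_l(v)\ne0$. Applying this to a vanishing sum gives independence. ∎

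## 3. From phase-bounded matrices to phase-bounded transfer matrices

As in [17], phase bounds are matrix inequalities. A matrix $C$ over $\mathcal{RH}_\infty$ lies in $\mathbf A(\alpha)$ if and only if $R_t(C)\succ0$ on $\mathbb T$ for $t=\pm\cot\alpha$. These inequalities extend to all $|t|\le\cot\alpha$. By harmonicity they also extend to the disc, so $C^{-1}$ is stable.

Call a matrix $G$ over $H^\infty$ *weakly $\beta$-bounded* if $R_{\pm\tau}(G)\succeq0$ almost everywhere. If $\beta<\pi/2$, such a matrix satisfies
$$|x^{\mathsf H}Gy|\le(1+\tan\beta)\,(x^{\mathsf H}G_{\mathrm H}x)^{1/2}(y^{\mathsf H}G_{\mathrm H}y)^{1/2}.\tag{3.1}$$

The next lemma shows that nothing is gained by allowing irrational or complex solutions, or the closed sector.

**Lemma 3.1.** *Suppose that for all admissible data and all $\eta>0$ there is a weakly $\beta$-bounded matrix matching the specified entries to within $\eta$ in supremum norm. Then $\mathcal G$ is $(\alpha,\beta)$-completable. The same holds for decomposability, with weakly $\beta$-bounded clique-supported summands whose sum is within $\eta$ of $C$.*

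*Proof.* Choose $\delta>0$ so that $C-\delta I$ is admissible, and take an approximate solution for it. Replace each matrix $G$ in the solution by a Fejér mean of high order, and average the result with its reflection $\overline{G(\bar z)}$. Both operations preserve weak $\beta$-boundedness. We obtain real polynomial matrices, with an error matrix $E$ that has sparsity pattern $\mathcal G$ and entries at most $2\eta$ in modulus.

It remains to add $\delta I+E$, which lies in $\mathbf A(\beta)$ for small $\eta$. For decomposition, share each diagonal entry $\delta$ equally among the cliques containing its vertex, and assign each entry of $E$ to one clique. For small $\eta$, every share lies in $\mathbf A(\beta)$. ∎

We also need a Schur complement computation.

**Lemma 3.2.** *Let $C=\begin{bmatrix}A&B\\B'&D\end{bmatrix}$ with $R_t(A)\succ0$, and put*
$$S=D-B'A^{-1}B,\qquad N=\tfrac12\big(A^{-1}B-(B'A^{-1})^{\mathsf H}\big),\qquad W(t)=N^{\mathsf H}A^{\mathsf H}R_t(A)^{-1}AN.$$
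*The Schur complement of $R_t(A)$ in $R_t(C)$ is $R_t(S)-(1+t^2)W(t)$. Consequently:*

1. *If $C\in\mathbf A(\alpha)$, then $S\in\mathbf A(\alpha)$ and $W(t)\preceq\sin^2\alpha\,R_t(S)$ on $\mathbb T$ for all $|t|\le\cot\alpha$.*
2. *If $C$ has entries in $H^\infty$, $A\in\mathbf A(\beta)$ and $W(\pm\tau)\preceq\sin^2\beta\,R_{\pm\tau}(S)$, then $C$ is weakly $\beta$-bounded.*

*Proof.* Multiplying $C$ by $1+it$ leaves $N$ unchanged, so it suffices to take $t=0$. Evaluate the form of $C$ at $(x_0,x)$. With $v=Nx$ and $y=x_0+A^{-1}Bx-v$, its value is $(y-v)^{\mathsf H}A(y+v)+x^{\mathsf H}Sx$. The minimum over $y$ of the real part of the first term is
$$-v^{\mathsf H}(A_{\mathrm H}+A_{\mathrm S}A_{\mathrm H}^{-1}A_{\mathrm S})v=-v^{\mathsf H}A^{\mathsf H}A_{\mathrm H}^{-1}Av.$$
This proves the formula. Since $1+\cot^2\alpha=1/\sin^2\alpha$, it gives statement 2, and statement 1 at $t=\pm\cot\alpha$. Intermediate $t$ follow because $W(t)$ is matrix convex and $R_t(S)$ is affine in $t$. ∎

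For the half-plane there is only one inequality, and stability costs nothing.

**Proposition 3.3.** *Every chordal graph is $(\pi/2,\pi/2)$-completable and $(\pi/2,\pi/2)$-decomposable.*

*Proof.* Fill the unspecified entries of $C$ with zeros. By [6], for each $z\in\mathbb T$ there is a Hermitian $B(z)$, vanishing on the pattern, with $C_{\mathrm H}(z)+B(z)\succ0$. This condition is open and convex. A partition of unity and uniform approximation therefore make $B$ a trigonometric polynomial. Then $B$ is the Hermitian part of an analytic polynomial that vanishes on the pattern. Add this polynomial to $C$ and apply Lemma 3.1.

For decomposition, start from any stable splitting of $C$ into clique-supported terms. Argue in the same way with [1], using tuples of clique-supported Hermitian corrections that sum to zero. ∎

## 4. Lower bounds for completability and decomposability

From now on $\beta<\pi/2$. Our test data on the star are
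$$C=\begin{bmatrix}1&0\\2\sin\alpha\,u&D\end{bmatrix},\tag{4.1}$$
where $u$ is a column of $m$ real polynomials. In Lemma 3.2 we have $S=D$ and $W(t)=\sin^2\alpha\,uu^{\mathsf H}$. Hence
$$R_{\pm\tau}(C)\succeq0\iff R_{\pm\tau}(D)\succeq\kappa\,uu^{\mathsf H},\tag{4.2}$$
and likewise with strict inequalities. A single delay already causes a loss.

**Example 4.1.** Take $u=(1,z)^{\mathsf T}$ and $D_{11}=D_{22}=1$. Both specified $2\times2$ submatrices have phases $\pm\alpha$ at all frequencies. A completion over $\mathcal{RH}_\infty$ with phases in $[-\beta,\beta]$ must satisfy
$$\big|\tfrac12(1+i\tau)D_{21}+\tfrac12(1-i\tau)\overline{D_{12}}-\kappa z\big|\le1-\kappa\quad\text{on }\mathbb T.$$
The coefficient of $z$ inside the modulus is $(1+i\tau)a-\kappa$ with $a$ real, so its modulus is at least $\kappa\cos\beta$. Thus $\kappa(1+\cos\beta)\le1$, which is $\cos\beta\le\cos^2\alpha$.

Our main result shows that the worst case is much worse.

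**Theorem 4.2.** *Let $\mathcal G$ be connected and chordal with $m\ge2$ maximal cliques, and let $0<\alpha\le\beta<\pi/2$. If $\mathcal G$ is $(\alpha,\beta)$-completable or $(\alpha,\beta)$-decomposable, then*
$$\sin^2\beta\ \ge\ \Big(\lfloor m/2\rfloor^{1-2\beta/\pi}+\lceil m/2\rceil^{1-2\beta/\pi}\Big)\sin^2\alpha.$$

We first show that the star is the easiest such graph.

**Lemma 4.3.** *If $\mathcal G$ as in Theorem 4.2 is $(\alpha,\beta)$-completable, then so is $\mathcal S_m$. The same holds for decomposability.*

*Proof.* Take $\lambda_k$ from Lemma 2.1, real vectors $p_l$ with $p_l^{\mathsf T}\lambda_k=\delta_{lk}$, and vertices $v_k\in\mathcal K_k$. Let $C$ be admissible on $\mathcal S_m$. All estimates below are uniform in $z\in\mathbb T$ and $|t|\le\cot\alpha$. The positive constants $c,\delta$ do not depend on the small parameter $\varepsilon$.

*Completion.* Fill the unspecified entries of $C$ with zeros. Let $Q$ be the orthogonal projection with kernel $\operatorname{span}\{\lambda_l\}$, and put
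$$\Pi=[\mathbf 1,\varepsilon^2p_1,\dots,\varepsilon^2p_m]^{\mathsf T},\qquad G=\Pi^{\mathsf T}C\Pi+\varepsilon^2Q.$$
Let $x$ be supported on $\mathcal K_k$. By Lemma 2.1, $Qx=0$ only if $x\in\mathbb C\lambda_k$. Hence $|p_l^{\mathsf T}x|\le c\|Qx\|$ for $l\ne k$. If $y$ consists of coordinates $0$ and $k$ of $\Pi x$, then
$$x^{\mathsf H}R_t(G)x\ge\delta\|y\|^2-c\varepsilon^2\|y\|\|Qx\|+(\varepsilon^2-c\varepsilon^4)\|Qx\|^2.$$
Moreover, $y=0$ and $Qx=0$ together force $x=0$. So $G[\mathcal K_k]\in\mathbf A(\alpha)$ for small $\varepsilon$, and some $\hat G\in\mathbf A(\beta)$ agrees with $G$ on the pattern of $\mathcal G$.

Put $\ell_k=\varepsilon^{-2}\lambda_k$. Then $\Pi\ell_k=e_k$, $Q\ell_k=0$ and $\Pi e_v=e_0+O(\varepsilon^2)$. Therefore the compression of $\hat G$ to the pair $(e_{v_k},\ell_k)$ is $C[\{0,k\}]+O(\varepsilon^2)$. For adjacent vertices $v,w$ we also have $(e_v-e_w)^{\mathsf T}\hat G(e_v-e_w)=O(\varepsilon^2)$. By connectedness and (3.1), replacing $e_{v_k}$ by $e_{v_1}$ changes the compression by $O(\varepsilon)$.

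Thus, with $E=[e_{v_1},\ell_1,\dots,\ell_m]$, the weakly $\beta$-bounded matrix $E^{\mathsf T}\hat GE$ matches $C$ on the star to within $O(\varepsilon)$. Apply Lemma 3.1.

*Decomposition.* Let $L$ be the Laplacian of $\mathcal G$. Put $\ell_k=\varepsilon^{-1}\lambda_k$ and
$$G=C_{00}e_{v_1}e_{v_1}^{\mathsf T}+\sum_k\big(C_{kk}\ell_k\ell_k^{\mathsf T}+C_{0k}e_{v_k}\ell_k^{\mathsf T}+C_{k0}\ell_ke_{v_k}^{\mathsf T}\big)+\varepsilon^{-1}L.$$
This matrix has sparsity pattern $\mathcal G$. Let $y=(x_{v_1},\ell_1^{\mathsf T}x,\dots,\ell_m^{\mathsf T}x)$. Since $|x_{v_k}-x_{v_1}|^2\le c\,x^{\mathsf H}Lx$,
$$x^{\mathsf H}R_t(G)x\ge\delta\|y\|^2-c\|y\|(x^{\mathsf H}Lx)^{1/2}+\varepsilon^{-1}x^{\mathsf H}Lx.$$
So $G\in\mathbf A(\alpha)$ for small $\varepsilon$, and it has a decomposition $G=\sum_kG_k$. With $E=[\mathbf 1,\varepsilon p_1,\dots,\varepsilon p_m]$ we get
$$\sum_kE^{\mathsf T}G_kE=E^{\mathsf T}GE=C+O(\varepsilon).$$

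Fix $l\notin\{0,k\}$. By Lemma 2.1, the restrictions of the vectors $\lambda_j$, $j\ne k$, to the complement of $\mathcal K_k$ are independent. We can therefore modify $p_l$ outside $\mathcal K_k$ to obtain a real vector $q$ orthogonal to every $\lambda_j$. Then
$$\operatorname{Re}(E^{\mathsf T}G_kE)_{ll}=\varepsilon^2\operatorname{Re}q^{\mathsf T}G_kq\le\varepsilon^2\operatorname{Re}q^{\mathsf T}Gq=O(\varepsilon).$$
All diagonal entries of $(E^{\mathsf T}G_kE)_{\mathrm H}$ are $O(1)$. By (3.1), the entries of $E^{\mathsf T}G_kE$ outside its $\{0,k\}$ block are $O(\varepsilon^{1/2})$. Discard them and apply Lemma 3.1. ∎

On the star, both problems produce an analytic partition of unity with values in $\Sigma$.

**Lemma 4.4.** *Suppose $\mathcal S_m$ is $(\alpha,\beta)$-completable or $(\alpha,\beta)$-decomposable. Let $b_1,\dots,b_m\ge0$ be continuous on $\mathbb T_+$ and zero at $\pm1$, with $\sum_jb_j<1$. Then there are rational $g_1,\dots,g_m\in H^\infty$, with values in the interior of $\Sigma$ on $\mathbb T$, such that*
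$$\sum_jg_j=1,\qquad g_j-\kappa b_j^2\in\Sigma\ \text{ on }\mathbb T_+.$$

*Proof.* Choose $\eta>0$ with $\sum_j(b_j+2\eta)<1$. On $\mathbb T_+$, put $\phi=\sum_j(b_j+\eta)\varphi_j$ for completion, and $\phi=\sum_j(b_j+\eta)e_j$ for decomposition. Since $\phi(\pm1)$ is real, $\phi$ extends continuously to $\mathbb T$ with $\phi(\bar z)=\overline{\phi(z)}$. Approximate each coordinate to within $\eta$ by a trigonometric polynomial with real coefficients. Multiplying by a large power of $z$ gives a polynomial vector $u$.

For completion, use (4.1) with $D_{jj}=1$. The data are admissible because $|u_j|<1$. Given a completion, put $g_j=\varphi_j^{\mathsf H}D\varphi_j/m^2$. Then $\sum_jg_j=\operatorname{tr}D/m=1$. By (4.2),
$$R_{\pm\tau}(g_j)>\kappa|\varphi_j^{\mathsf H}u/m|^2,$$
and the right side is at least $\kappa b_j^2$ on $\mathbb T_+$.

For decomposition, use (4.1) with $D=I$. The data are admissible because $\|u\|<1$. The $j$-th summand must have the form $\begin{bmatrix}g_j&0\\2\sin\alpha\,u_j&1\end{bmatrix}$, where $\sum_jg_j=1$. Its membership in $\mathbf A(\beta)$ means $R_{\pm\tau}(g_j)>\kappa|u_j|^2$. Finally, $|u_j|\ge b_j$ on $\mathbb T_+$. ∎

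*Proof of Theorem 4.2.* By Lemma 4.3 we may take $\mathcal G=\mathcal S_m$. Put $p=1/\theta>1$. As in the classical proof of Kolmogorov's theorem on conjugate functions, we open the sector to a half-plane by taking a power. We need
$$(\operatorname{Re}\zeta)^p\ge\operatorname{Re}\zeta^p\ge w^p\qquad(w\ge0,\ \zeta-w\in\Sigma).\tag{4.3}$$
The first inequality is $\cos p\psi\le\cos^p\psi$ for $|\psi|\le\beta$, which follows from concavity of $\log\cos$. For the second, put $\xi=\zeta-w$. The derivative of $(w+s\xi)^p$ in $s$ has argument at most $\beta+(p-1)\beta=\pi/2$ in modulus. So its real part is nonnegative for $0<s<1$.

Split the indices into sets $J_1,J_2$ of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. Let $I_1$ be the quarter circle from $1$ to $i$, and $I_2$ the quarter circle from $i$ to $-1$. Cut $I_\nu$ into $Nm_\nu$ equal arcs and assign them cyclically to the indices in $J_\nu$. Choose continuous $0\le b_j<1$, supported inside the arcs of index $j$, whose $L^1$ distance from the indicator of these arcs tends to zero as $N\to\infty$. For $j\in J_\nu$, the functions $b_j^{2p}$ then converge weakly to $1_{I_\nu}/m_\nu$.

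The functions $g_j$ of Lemma 4.4 take values in $\Sigma$ and sum to one, so they are bounded by $1/\cos\beta$. The function $\operatorname{Re}g_j^p$ is harmonic and nonnegative. By (4.3), it dominates the Poisson integral of $\kappa^pb_j^{2p}1_{\mathbb T_+}$.

Let $N\to\infty$ along a subsequence on which every $g_j$ converges locally uniformly. The limits, still written $g_j$, lie in $H^\infty$ and sum to one. By (4.3) again,
$$(\operatorname{Re}g_j(z))^p\ge\kappa^p\omega_\nu(z)/m_\nu\qquad(|z|<1,\ j\in J_\nu),$$
where $\omega_\nu$ is the harmonic measure of $I_\nu$.

Put $h=\sum_{j\in J_1}g_j$ and $a_\nu=\kappa m_\nu^{1-\theta}$. Taking radial limits gives $\operatorname{Re}h\ge a_1$ almost everywhere on $I_1$, and $\operatorname{Re}h\le1-a_2$ almost everywhere on $I_2$. The conjugate Poisson formula reads
$$\operatorname{Im}h(ir)-\operatorname{Im}h(0)=\frac1\pi\int_0^\pi\frac{r\sin s}{1-2r\cos s+r^2}\big[\operatorname{Re}h(ie^{-is})-\operatorname{Re}h(ie^{is})\big]\,ds.$$
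On $(0,\pi/2)$ the bracket is at least $a_1+a_2-1$, and the integral of the kernel diverges as $r\to1$. The contribution of $(\pi/2,\pi)$ stays bounded. Since $h$ is bounded, $a_1+a_2\le1$. This is the asserted inequality. ∎

The factor in Theorem 4.2 is at least $\max\{2,m^{1-\theta}\}$, which gives the following.

**Corollary 4.5.** *Under the hypotheses of Theorem 4.2,*
$$\alpha<\frac\pi4\qquad\text{and}\qquad\frac\pi2-\beta\le\frac{\pi\log(1/\sin\alpha)}{\log m}.$$

Thus, for $\alpha\ge\pi/4$, tridiagonal $3\times3$ data can force the phases of every stable solution arbitrarily close to $\pm\pi/2$. For any fixed $\alpha>0$, the same happens as the number of cliques grows.

## 5. Sharpness of the lower bound

### 5.1. Two cliques

Suppose any two maximal cliques intersect in the same nonempty set $\mathcal K_0$. We call such a graph a *block arrow*. Lemma 3.2 rewrites both problems on it.

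For completion, take $A=C[\mathcal K_0]$. The matrix $W(t)$ and the diagonal blocks $S_1,\dots,S_m$ of $S$ are determined by the data, and the other blocks of $S$ are free. Applying Lemma 3.2 to each clique gives $W_{jj}(\pm\tau)\preceq\sin^2\alpha\,R_{\pm\tau}(S_j)$. It suffices to choose $S$ over $H^\infty$ so that
$$W(\pm\tau)\preceq\sin^2\beta\,R_{\pm\tau}(S).\tag{5.1}$$

For decomposition, take $D=C[\mathcal K_0]$, so that $A$ is block diagonal. Then $W(t)=\sum_jW_j(t)$, where $W_j$ is determined by the entries belonging only to $\mathcal K_j$. Moreover, $W(\pm\tau)\preceq\sin^2\alpha\,R_{\pm\tau}(S)$. It suffices to choose the Schur complements $S_j$ of the summands over $H^\infty$ so that
$$\sum_jS_j=S,\qquad W_j(\pm\tau)\preceq\sin^2\beta\,R_{\pm\tau}(S_j).\tag{5.2}$$

**Proposition 5.1.** *A block arrow with $m$ maximal cliques is $(\alpha,\beta)$-completable and $(\alpha,\beta)$-decomposable if $\sin^2\beta\ge m\sin^2\alpha$.*

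*Proof.* In (5.1), take $S=\bigoplus_jS_j$, which is the extension formula of [5]. A PSD matrix with $m$ diagonal blocks satisfies $W\preceq m\bigoplus_jW_{jj}$, so (5.1) holds. In (5.2), take $S_j=S/m$. ∎

Together with Theorem 4.2, this settles the case $m=2$.

**Corollary 5.2.** *Let $\mathcal G$ be connected with exactly two maximal cliques, and let $0<\alpha\le\beta<\pi/2$. The following are equivalent:*

1. *$\mathcal G$ is $(\alpha,\beta)$-completable.*
2. *$\mathcal G$ is $(\alpha,\beta)$-decomposable.*
3. *$\sin\beta\ge\sqrt2\,\sin\alpha$.*

### 5.2. Stars with many leaves

For large $m$ there is a gap between the factor $m$ in Proposition 5.1 and the factor $m^{1-\theta}$ in Theorem 4.2. We show that the latter has the correct exponent on stars.

The proof combines the Helson–Szegő method [7] with Rubio de Francia's construction of weights [15]. Scalar majorants of this type are studied under the name BMO-regularity [10]. Here we need matrix majorants, with control of both the angle and the diagonal.

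Let $X_{m,k}$ be $\mathbb C^{m\times k}$ with the norm
$$\|f\|_X^2=\max\{\operatorname{tr}f^{\mathsf H}Vf:V\succeq0,\ V_{jj}\le1\}=\min\{\operatorname{tr}\Delta:\Delta\text{ diagonal},\ ff^{\mathsf H}\preceq\Delta\}.$$
The two expressions agree by semidefinite duality. Left multiplication by a diagonal contraction does not increase this norm. Let $P$ be the Riesz projection onto $H^2$.

**Lemma 5.3.** *For each $\rho>0$ there is $c_\rho$ such that $P$ has norm at most $c_\rho m^\rho$ on $L^2(\mathbb T;X_{m,k})$ for all $m,k$.*

*Proof.* See Appendix A. ∎

**Theorem 5.4.** *For each $\beta\in(0,\pi/2)$ and $\epsilon>0$ there is $c>0$ such that, for all $m\ge2$, the star $\mathcal S_m$ is $(\alpha,\beta)$-completable and $(\alpha,\beta)$-decomposable whenever $\alpha^2\le c\,m^{-(1-2\beta/\pi)-\epsilon}$.*

*Proof.* Fix $\vartheta\in(0,\theta)$ and $\rho>0$ with $\theta-\vartheta+2\rho\le\epsilon$. Put
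$$K=c_\rho m^\rho\ge1,\qquad\gamma=\frac\pi2-\beta,\qquad\psi=\frac\gamma{1-\vartheta}<\frac\pi2.$$
By taking $c$ small, we may assume that $K\alpha\le1/2$, $\alpha\le\beta/2$ and $\alpha\le(\pi/2-\psi)/2$. Constants $c_1,c_2,\dots$ depend only on $\beta$ and $\epsilon$.

Let $d_1,\dots,d_m\in\mathbf A(\alpha)$ be scalar, and put $\Lambda=\operatorname{diag}(d_j)$. Let $\mathcal W$ be the set of PSD-valued $V\in L^\infty$ with $V_{jj}\le|d_j|$. This set is convex and weak\* compact. Steps 1 to 3 show that for each $W\in\mathcal W$ there is $Z$ over $H^\infty$ with
$$R_{\pm\tau}(Z)\succeq W,\qquad|Z_{jj}|\le c_1m^{1-\theta+\epsilon}|d_j|.\tag{5.3}$$

*Step 1: a weight above $W$.* Let $\Omega=\Lambda^{1/2}$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb T;X_{m,k})$. Then
$$\|\Omega f\|^2=\max_{V\in\mathcal W}\int\operatorname{tr}f^{\mathsf H}Vf.$$
Since $\Omega$ is analytic, $\Omega Pf=P\big(\Omega^{\mathsf H}f+(\Omega-\Omega^{\mathsf H})Pf\big)$. Since $|\arg d_j|\le\alpha$, it follows that
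$$\|\Omega Pf\|\le K\|\Omega f\|+K\alpha\|\Omega Pf\|.$$
Hence $\|\Omega Pf\|\le2K\|\Omega f\|$.

Fix $V\in\mathcal W$. For each vector function $f\in L^2$, consider the weak\* continuous affine function
$$V'\mapsto4K^2\int f^{\mathsf H}V'f-\int(Pf)^{\mathsf H}V(Pf).$$
Any finite nonnegative combination of these functions is nonnegative somewhere on $\mathcal W$. Indeed, we may apply the preceding bound to the matrix whose columns are the rescaled vectors. By the minimax theorem, a single $V'\in\mathcal W$ makes all of them nonnegative.

Iterate this with $V_0=(W+|\Lambda|)/2$ and $V_{l+1}=V_l'$, and put $V=\sum_{l\ge0}2^{1-l}V_l$. Then
$$V\succeq W+|\Lambda|,\qquad V_{jj}\le4|d_j|,\qquad\int(Pf)^{\mathsf H}V(Pf)\le8K^2\int f^{\mathsf H}Vf.$$

*Step 2: a positive real majorant.* By the last inequality, the cosine of the angle between $H^2$ and $(I-P)L^2$ in $L^2(V)$ is at most $r=(1-1/(8K^2))^{1/2}$.

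The weight $V$ is bounded above and below. It therefore has spectral factorizations $V=U_1^{\mathsf H}U_1=U_2U_2^{\mathsf H}$ with $U_1^{\pm1},U_2^{\pm1}$ over $H^\infty$. The Hankel operator with symbol $U_2^{-1}VU_1^{-1}$ has norm at most $r$. By the matrix Nehari theorem [13], this symbol is within $r$ of a matrix over $H^\infty$. Write that matrix as $U_2^{-1}FU_1^{-1}$.

The matrices $U_1V^{-1/2}$ and $V^{-1/2}U_2$ are unitary, so $\hat F=V^{-1/2}FV^{-1/2}$ satisfies $\|I-\hat F\|_\infty\le r$. Hence $\hat F_{\mathrm H}\succeq(1-r)I$ and $\hat F^{\mathsf H}\hat F\preceq2\hat F_{\mathrm H}$. These give
$$F_{\mathrm H}\succeq\frac V{16K^2},\qquad(F^{-1})_{\mathrm H}\succeq\frac{V^{-1}}2.\tag{5.4}$$

*Step 3: reducing the angle.* We take a weighted geometric mean of $F$ and $\Lambda$, as for accretive matrices in [11, 14]. Put
$$M(s)=\big(F^{-1}+(s\Lambda)^{-1}\big)^{-1},\qquad Z_0=\int_0^\infty M(s)s^{\vartheta-2}\,ds.$$
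For $|\arg s|\le\psi$, both terms being added have uniformly positive Hermitian part on the disc. So $M(s)$ has entries in $H^\infty$, is holomorphic in $s$, and is $O(\min\{1,|s|\})$. Rotating the contour gives
$$e^{\pm i\gamma}Z_0=\int_0^\infty M(se^{\pm i\psi})s^{\vartheta-2}\,ds.$$

Given $x$, put $x_1=F^{-1}M(s)x$ and $x_2=(s\Lambda)^{-1}M(s)x$. Then $x=x_1+x_2$ and
$$x^{\mathsf H}M(s)x=x_1^{\mathsf H}Fx_1+x_2^{\mathsf H}(s\Lambda)x_2.$$
We have $F_{\mathrm H}\succeq W/(16K^2)$ and $|\Lambda|\succeq W/m$. It follows that, for $s>0$,
$$M(se^{\pm i\psi})_{\mathrm H}\succeq c_2K^{-2}\min\{1,s/m\}\,W.$$
Since $e^{\pm i\gamma}=\sin\beta\,(1\pm i\tau)$, integration yields $R_{\pm\tau}(Z_0)\succeq c_3K^{-2}m^{\vartheta-1}W$.

For the diagonal, recall that $(T^{-1})_{\mathrm H}\preceq(T_{\mathrm H})^{-1}$ whenever $T_{\mathrm H}\succ0$. For $s>0$, this and (5.4) show that $M(s)_{\mathrm H}$ is dominated by both $2V$ and $s|\Lambda|/\cos\alpha$. Thus
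$$\operatorname{Re}M(s)_{jj}\le8\min\{1,s\}|d_j|.$$
As $(Z_0)_{jj}\in\Sigma$, we get $|(Z_0)_{jj}|\le c_4|d_j|$. So $Z=c_3^{-1}K^2m^{1-\vartheta}Z_0$ satisfies (5.3).

*Step 4: solving the two problems.* Put $S'=2\kappa Z+\operatorname{diag}(d_j-2\kappa Z_{jj})$. By (5.3), $|2\kappa Z_{jj}/d_j|\le2c\,c_1/\sin^2\beta$. Since $|\arg d_j|\le\beta/2$, the numbers $d_j-2\kappa Z_{jj}$ lie in $\Sigma$ when $c$ is small. Hence
$$S'_{jj}=d_j,\qquad R_{\pm\tau}(S')\succeq2\kappa W.$$

For completion, take $d_j=S_j$ and $W=(W(\tau)+W(-\tau))/(2\sin^2\alpha)$. Then $W_{jj}\le\operatorname{Re}d_j$, so $W\in\mathcal W$. The matrix $S'$ solves (5.1).

For decomposition, take every $d_j$ equal to the scalar $S$, and put
$$w_j=\frac{W_j(\tau)+W_j(-\tau)}{2\sin^2\alpha},\qquad W=\sum_jw_j\varphi_j\varphi_j^{\mathsf H}.$$
Each diagonal entry of $W$ equals $\sum_jw_j\le\operatorname{Re}S$, so $W\in\mathcal W$. The functions $S_j=\varphi_j^{\mathsf H}S'\varphi_j/m^2$ sum to $S$ and satisfy $R_{\pm\tau}(S_j)\ge2\kappa w_j$. They therefore solve (5.2).

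Lemma 3.1 completes the proof in both cases. ∎

Theorems 4.2 and 5.4 together determine the exponent.

**Corollary 5.5.** *Fix $\beta\in(0,\pi/2)$. Let $\alpha_m$ be the supremum of the $\alpha$ for which some connected chordal graph with $m$ maximal cliques is $(\alpha,\beta)$-completable. Then*
$$\alpha_m=m^{-(1/2-\beta/\pi)+o(1)}\qquad(m\to\infty).$$
*The same holds for decomposability, and for the star alone.*

## 6. Conclusion

The lossless chordal theory of [17] extends to stable transfer matrices for the half-plane. For a narrower symmetric sector, it fails on every connected chordal graph that is not complete. We found the exact loss for two cliques, and the exponent of the smallest possible loss for $m$ cliques.

Two questions remain open here. We have not removed the factor $m^\epsilon$ in Theorem 5.4. Also, our upper bounds cover only block arrows, with the optimal exponent proved only for stars. Other chordal graphs may lose more than Theorem 4.2 requires.

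## Appendix A. Proof of Lemma 5.3

We consider finite martingales $f_t=\mathbb E_tf$ on $\{\pm1\}^N$ and their transforms $g=\sum_{t\ge1}\sigma_t(f_t-f_{t-1})$ by fixed signs $\sigma_t$. Let $S_q$ denote the Schatten class. We use three published results.

- **(a)** If $\|g\|_{L^2(X)}\le b\|f\|_{L^2(X)}$ for all such transforms, with $b\ge1$, then $P$ has norm $O(b^2)$ on $L^2(\mathbb T;X)$, with an absolute implied constant. This is Burkholder's theorem together with Maurey's reduction to dyadic martingales; see [8, Chapters 4 and 5].
- **(b)** For $1<q<\infty$, these transforms are bounded on $L^q(S_q)$ by a constant depending only on $q$ [8, Chapter 5].
- **(c)** For $1\le q<\infty$ and PSD-valued functions $a_t$, we have $\|\sum_t\mathbb E_ta_t\|_{L^q(S_q)}\le c_q\|\sum_ta_t\|_{L^q(S_q)}$ [9].

Fix $q>1$. Below, $c$ depends only on $q$.

*Bounded martingales.* Suppose $\|f\|_X\le1$ pointwise. Choose $\Delta=\operatorname{diag}(\Delta_j)$ with $ff^{\mathsf H}\preceq\Delta$, $\Delta_j\ge1/m$ and $\operatorname{tr}\Delta\le2$. Let $r_j$ be the $j$-th row of $f$, and put $\Delta_j^*=\max_t\mathbb E_t\Delta_j$.

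Let $\lambda\in[1/m,2]$ be a power of two. For each $j$ with $\mathbb E\Delta_j\le\lambda$, let $T_j$ be the first time that $\mathbb E_t\Delta_j>\lambda$, or $N$ if there is none. A positive dyadic martingale at most doubles in one step, so $\mathbb E_{T_j}\Delta_j\le2\lambda$.

Let $h$ have row $\mathbb E_{T_j}r_j$ for these $j$, and zero rows otherwise. The conditional Cauchy–Schwarz inequality gives
$$h^{\mathsf H}h\preceq2\lambda\sum_t\mathbb E_ta_t,\qquad a_t=\sum_j1_{\{T_j=t\}}\frac{r_j^{\mathsf H}r_j}{\Delta_j}.$$
Here $\sum_ta_t\preceq f^{\mathsf H}\Delta^{-1}f$, which is a contraction of rank at most $m$. By (c), $\|h\|^2_{L^{2q}(S_{2q})}\le c\lambda m^{1/q}$. By (b), the transform $g^\lambda$ of $h$ satisfies
$$\mathbb E\|g^\lambda\|_{\rm op}^2\le c\lambda m^{1/q}.$$

The random sets $J_\lambda=\{j:\lambda/2<\Delta_j^*\le\lambda\}$ partition the rows, and $g$ agrees with $g^\lambda$ on the rows in $J_\lambda$. Doob's maximal inequality gives $\mathbb E|J_\lambda|\le4/\lambda$. A matrix with $\nu$ nonzero rows has $X$-norm at most $\nu^{1/2}$ times its operator norm. Hence
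$$\mathbb E\|g\|_X\le\sum_\lambda(\mathbb E|J_\lambda|)^{1/2}(\mathbb E\|g^\lambda\|_{\rm op}^2)^{1/2}\le\Gamma:=c\,(2+\log_2m)\,m^{1/(2q)}.\tag{A.1}$$
We may assume $\Gamma\ge1$.

*General martingales.* We use Burkholder's good-$\lambda$ argument [3]. Let $g_t$ be the partial sums of $g$. Put $f^*=\max_t\|f_t\|_X$, $g^*=\max_t\|g_t\|_X$ and $\delta=1/(64\Gamma)$, and fix $y>0$.

Let $T$ and $T'$ be the first times that $\|g_t\|_X$ exceeds $y$ and $2y$, respectively. Let $T''$ be the first $t$ with $\|f_t\|_X>\delta y$ or $\|f_{t+1}-f_t\|_X>2\delta y$. This is a stopping time, because the norm of a dyadic increment is predictable.

The sum of the increments of $f$ over $T<t\le\min(T',T'')$ has norm at most $4\delta y$. On the event $\{g^*>2y,\ f^*\le\delta y\}$, its transform has norm at least $(1-2\delta)y\ge y/2$. Applying (A.1) conditionally on the past at time $T$ gives
$$\mathbb P(g^*>2y,\ f^*\le\delta y)\le8\Gamma\delta\,\mathbb P(g^*>y)=\tfrac18\,\mathbb P(g^*>y).$$
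Integrating against $2y\,dy$ yields $\|g^*\|_2^2\le8\delta^{-2}\|f^*\|_2^2$. By Doob's $L^2$ inequality, the hypothesis of (a) holds with $b=O(\Gamma)$. Taking $q>1/\rho$ proves the lemma. ∎

## References

1. J. Agler, J. W. Helton, S. McCullough, L. Rodman, Positive semidefinite matrices with a given sparsity pattern, *Linear Algebra Appl.* 107 (1988).
2. J. R. S. Blair, B. Peyton, An introduction to chordal graphs and clique trees, in *Graph Theory and Sparse Matrix Computation*, Springer, 1993.
3. D. L. Burkholder, A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional, *Ann. Probab.* 9 (1981).
4. W. Chen, D. Wang, S. Z. Khong, L. Qiu, A phase theory of multi-input multi-output linear time-invariant systems, *SIAM J. Control Optim.* 62 (2024).
5. H. Dym, I. Gohberg, Extensions of band matrices with band inverses, *Linear Algebra Appl.* 36 (1981).
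6. R. Grone, C. R. Johnson, E. M. Sá, H. Wolkowicz, Positive definite completions of partial Hermitian matrices, *Linear Algebra Appl.* 58 (1984).
7. H. Helson, G. Szegő, A problem in prediction theory, *Ann. Mat. Pura Appl.* 51 (1960).
8. T. Hytönen, J. van Neerven, M. Veraar, L. Weis, *Analysis in Banach Spaces, Volume I*, Springer, 2016.
9. M. Junge, Doob's inequality for non-commutative martingales, *J. Reine Angew. Math.* 549 (2002).
10. S. V. Kislyakov, On BMO-regular lattices of measurable functions, *St. Petersburg Math. J.* 14 (2003).
11. M. Lin, F. Sun, A property of the geometric mean of accretive operators, *Linear Multilinear Algebra* 65 (2017).
12. X. Mao, W. Chen, L. Qiu, Phases of discrete-time LTI multivariable systems, *Automatica* 142 (2022).
13. L. B. Page, Bounded and compact vectorial Hankel operators, *Trans. Amer. Math. Soc.* 150 (1970).
14. M. Raïssouli, M. S. Moslehian, S. Furuichi, Relative entropy and Tsallis entropy of two accretive operators, *C. R. Math. Acad. Sci. Paris* 355 (2017).
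15. J. L. Rubio de Francia, Factorization theory and $A_p$ weights, *Amer. J. Math.* 106 (1984).
16. D. Wang, W. Chen, S. Z. Khong, L. Qiu, On the phases of a complex matrix, *Linear Algebra Appl.* 593 (2020).
17. D. Zhang, A. Ringh, L. Qiu, Matrix completion and decomposition in phase bounded cones, arXiv:2409.10282 (2024).
18. Y. Zheng, G. Fantuzzi, Sum-of-squares chordal decomposition of polynomial matrix inequalities, *Math. Program.* 197 (2023).
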